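# Adaptive rates of convergence, with and without extrapolation, for Fourier–Lebesgue densities on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a density on $\mathbb R^d$ whose Fourier transform satisfies $\int|\mathcal Ff(u)|^p|u|^{\beta p}du\le L^p$, where $1\le p<\infty$ and $\beta>d(1-1/p)$. Nothing is assumed about its support or tails. We find the minimax rate in $\mathbb L_r(\mathbb R^d)$ for every $1\le r\le\infty$, logarithms included, and one estimator, free of $\beta,p,L,r$, that attains it. For $r<\infty$ we also find the best rate among estimators that do not extrapolate, meaning that their values beyond a prescribed distance from the sample do not depend on the data. The two rates agree if $p\ge2$. If $p<2$ they differ by a power of $n$, for instance whenever $1<r\le2$. Finally, for $p<2$ and an explicit range of $r$, we find the best exponent attainable on a cube with polynomially many statistical queries. It is smaller than the minimax exponent.

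Keywords: nonparametric density estimation, adaptive rates, Fourier–Lebesgue classes, unbounded support, statistical queries

## 1 Introduction

### 1.1 Adaptivity

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^d$, and let $\mathcal Ff(u)=\int f(x)e^{-iu\cdot x}dx$. We work with the classes

$$M(\beta,p,L)=\Big\{f\ge0:\ \int f=1,\ \ \|f\|_{\beta,p}^p:=\int|\mathcal Ff(u)|^p|u|^{\beta p}du\le L^p\Big\}.$$

Butucea [4] studied them for $d=1$ and $p\ge2$, alongside the $\mathbb L_p$ Sobolev classes. At one fixed point the two scales behave alike: a kernel estimator with a selected bandwidth is rate adaptive, and ignorance of $\beta$ costs a logarithm. She noted that this loss is particular to pointwise estimation.

We ask how well $f$ can be estimated at all points together. The **maximal risk** is

$$R_n(f_n)=\sup_{f\in M(\beta,p,L)}E_f\|f_n-f\|_{\mathbb L_r(\mathbb R^d)},\qquad 1\le r\le\infty. \tag{1.1}$$

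An estimator is **optimal rate adaptive** if it does not depend on $\beta,p,L,r$ and, for each value of these parameters, its risk is within a constant factor of $\inf_{f_n}R_n(f_n)$.

We construct such an estimator and compute its rate. The value $p=2$ turns out to separate two different problems. For $p\ge2$ nothing is lost by returning zero away from the observations. For $p<2$ the class contains long periodic trains of peaks, most of which receive no observation. An optimal estimator may then have to restore these peaks, however far they lie from the sample.

Take, for example, $p=\beta=1$, which is Barron's condition [1], and $2\le r\le4$. The best rates with and without extrapolation are

$$n^{-\frac{d+2}{4d+4}}\qquad\text{and}\qquad n^{-\frac{1-1/r}{d+1}}.$$

The first exponent exceeds $1/4$ in every dimension, while the second tends to zero.

### 1.2 Previous results

The classes $M(\beta,p,L)$ and their pointwise rates go back to Donoho and Low [8]. For Sobolev and Besov classes, the dense and sparse zones of the $\mathbb L_r$ risk were found by Nemirovskii [18] and by Donoho, Johnstone, Kerkyacharian and Picard [7]. Unbounded support creates a tail zone, described by Juditsky and Lambert-Lacroix [13] and by Goldenshluger and Lepski [12].

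If $p\ge2$, then $M(\beta,p,L)$ lies in a ball of $B^s_{2,\infty}$ with $s=\beta+d/p-d/2$, so [12] gives our upper bound up to logarithms. If $p<2$ this embedding fails. For $r=2$ the exponent is that of an $\ell_p$ ball (Donoho and Johnstone [6]), and the natural method is to threshold the empirical characteristic function (Duval and Kappus [9]). For classes of Barron type, see Siegel and Xu [20] on approximation, Ma and Yang [17] on learning by deep networks, and Klopp and Noskov [16] on densities on compact manifolds. The main new case of our upper bound is $p<2<r$ on the whole space.

Our estimator minimizes a norm under linear constraints on the residual, as in Nemirovskii [18] and Juditsky and Nemirovski [14]. The constraints combine three known devices:

- Maurey's sampling argument, used for Fourier matrices by Rudelson and Vershynin [19];
- sampling along a random arithmetic progression, from the sparse Fourier transform of Gilbert et al. [11];
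- the PAC-Bayesian change of measure (Catoni [5]).

Together they give a deviation bound that is uniform over finite sets of points located anywhere in space (Lemma 3.4).

Statistical queries are due to Kearns [15], and to Feldman et al. [10] for problems on distributions. Our use of moments of overlaps in Section 6 follows Brennan et al. [3].

## 2 Results

**Assumption (A)** We have $1\le p<\infty$, $L>0$ and

$$a:=\frac\beta d+\frac1p-1>0.$$

We write $p'$ for the conjugate exponent of $p$. Define

$$\psi_n=\begin{cases}
n^{-\frac{2a+1}{2a+2}(1-\frac1r)}, & 1\le r\le2,\\[2pt]
n^{-\frac{2a+1}{4a+4}}, & 2\le r<4a+4,\\[2pt]
(\log n/n)^{\frac{2a+1}{4a+4}}(\log n)^{\frac1r(1-\frac2p)_+}, & r=4a+4,\\[2pt]
(\log n/n)^{\frac{a+1/r}{2a+1}}, & 4a+4<r\le\infty.
\end{cases}\tag{2.1}$$

For $d=1$, the index $\tilde\beta$ of [4] equals $a+1/2$, and the case $r=\infty$ of (2.1) is the adaptive pointwise rate found there.

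**Definition 2.1** *An estimator $f_n$ **does not extrapolate** if there are a non-random number $\Delta_n<\infty$ and a non-random function $e_n$ such that $f_n(x)=e_n(x)$ whenever $\min_i|x-X_i|>\Delta_n$.*

The sequence $\Delta_n$ may grow arbitrarily fast. The definition covers compactly supported kernels with any bounded data-driven bandwidth, and thresholding in a compactly supported wavelet basis with a fixed coarsest level.

**Definition 2.2** *A **query procedure** of order $D$ and budget $Q$ is a deterministic rule that successively chooses $Q$ U-statistics of $X_1,\dots,X_n$, with bounded symmetric kernels of $D$ variables. For each statistic $U$ it receives a number within $(\mathrm{Var}_fU)^{1/2}$ of $E_fU$, and later choices may depend on this answer. It then returns a function. Its **error** is the supremum of the $\mathbb L_r([-1,1]^d)$ distance from this function to $f$, over $f\in M(\beta,p,L)$ and all admissible answers.*

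### 2.1 The adaptive procedure

**Blocks.** Fix an even smooth function $0\le\eta\le1$, supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Put $\Psi_0=\eta$ and $\Psi_j=\eta-\eta(2\,\cdot)$ for $j\ge1$. Then $0\le\Psi_j\le1$ and $\sum_j\Psi_j(2^{-j}u)=1$. Let

$$\mathcal Ff_j=\Psi_j(2^{-j}\cdot)\,\mathcal Ff,\qquad F_j(z)=f_j(2^{-j}z)\quad(z\in\mathbb Z^d),\qquad N=N_j=2^{jd}.$$

For a real sequence $g\in\ell_2(\mathbb Z^d)$, let $\hat g(u)=\sum_zg(z)e^{-iu\cdot z}$. This is a function on the torus $\mathbb T^d$, identified with $[-\pi,\pi)^d$. Integrals and norms on tori refer to the uniform probability. By Poisson's formula, $\hat F_j(u)=N\Psi_j(u)\mathcal Ff(2^ju)$. We define the empirical block $Y_j$ and the noise $\xi_j$ by

$$\hat Y_j(u)=N\Psi_j(u)\varphi_n(2^ju),\qquad \varphi_n(u)=\frac1n\sum_{l=1}^ne^{-iu\cdot X_l},\qquad \xi_j=Y_j-F_j.$$

Let $\mathcal F\sigma=\eta(\cdot/2)$ and $\mathcal E_jg(x)=\sum_zg(z)\sigma(2^jx-z)$. Then $\mathcal E_jF_j=f_j$. Since $\sigma$ is a Schwartz function,

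$$\|\mathcal E_jg\|_r\le C|g|_r,\qquad\text{where } |g|_r:=\Big(N^{-1}\sum_z|g(z)|^r\Big)^{1/r},\quad |g|_\infty:=\sup_z|g(z)|. \tag{2.2}$$

**Contrasts.** Fix $j$ and integers $1\le m\le J$, and put $\tau=\sqrt{32\log(J/m)/m}$. For $\omega=(\theta,\alpha,s_1,y_1,\dots,s_m,y_m)\in\mathbb T^d\times\mathbb T^d\times\mathbb T^{2m}$, let $v_k(\omega)$ equal $m^{-1}\sum_le^{i(s_l+ky_l)}$ if this number has modulus greater than $\tau$, and $0$ otherwise. Set

$$S_\omega(g)=\mathrm{Re}\,\frac1N\sum_{k=1}^Nv_k(\omega)\,\hat g(\theta+k\alpha).$$

A **pattern** of size $J$ is a function $w$ on $\mathbb Z^d$ equal to $\pm1/J$ at $J$ points and to $0$ elsewhere. It defines a law $\Pi_w$ for $\omega$ as follows. Draw independently $\theta,\alpha$ uniform on $\mathbb T^d$, points $z_l$ uniform on the support of $w$, and $s_l'$, $y_l'$ uniform on $[-1,1]$ and $[-1/N,1/N]$ respectively. Then put

$$s_l=\theta\cdot z_l+\arg w(z_l)+s_l',\qquad y_l=\alpha\cdot z_l+y_l'.$$

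The associated contrast is the linear form

$$\mathcal L_{w,m}(g)=\int S_\omega(g)\,\Pi_w(d\omega).$$

It approximates a multiple of $\sum_z w(z)g(z)$. The integer $m$ trades the accuracy of this approximation against the complexity of the family of contrasts.

**Selection.** Let $C_0$ be a sufficiently large absolute constant, and put

$$\Lambda_n=1+(2\pi)^{-d}\int_{|u|\le\log n}|\varphi_n(u)|\,du,\qquad \ell_j(J)=\log n+3\log(2NJ),$$

$$\lambda_j(J,m)=C_0\sqrt{\frac{\Lambda_nN}{nJ}\Big(m\log\big(10+\tfrac{10N}J\big)+\ell_j(J)\Big)}+C_0\frac{N\sqrt m}{nJ}\big(m\log(10N)+\ell_j(J)\big),$$

$$\lambda_j'(q)=C_0N\Big(\sqrt{q/n}+(\Lambda_n/N)^{1/q}\sqrt{\ell_j(q)/n}+\ell_j(q)/n\Big).$$

Let $\mathcal V_j$ be the set of $g\in\ell_2(\mathbb Z^d)$ such that

$$|\mathcal L_{w,m}(g)|\le\lambda_j(J,m)\qquad\text{and}\qquad\|\hat g\|_q\le\lambda_j'(q) \tag{2.3}$$

for all $1\le m\le J$, all patterns $w$ of size $J$ and all integers $q\ge2$. This set is symmetric, convex, closed and bounded. Let $\tilde F_j$ minimize $\|\hat g\|_1$ subject to $Y_j-g\in\mathcal V_j$. Minimizers exist by weak compactness, and we take the one of least $\ell_2$ norm.

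Let $f^\circ=\sum_{j\le\log^2n}\mathcal E_j\tilde F_j$, and let $t_n$ be the least $t\ge0$ with $\int(f^\circ-t)_+\le1$. Our two estimators are

$$f_n^*=\min\{(f^\circ-t_n)_+,\Lambda_n\},\qquad f_n^{**}(x)=f_n^*(x)\,I\big(\min_i|x-X_i|\le1\big). \tag{2.4}$$

Neither depends on $\beta,p,L$ or $r$, and the second does not extrapolate.

### 2.2 Statement of results

From now on $n$ is large enough. The positive constants $c,C,C_1,\dots$ may depend on $d,\beta,p,L,r$, but not on $n$, $j$ or $f$.

**Theorem 2.3** *Under Assumption (A), for every $1\le r\le\infty$,*

$$c\,\psi_n\le\inf_{f_n}R_n(f_n)\le R_n(f_n^*)\le C\psi_n.$$

*Thus $f_n^*$ is optimal rate adaptive.*

**Theorem 2.4** *Under Assumption (A), let $1\le r<\infty$ and*

$$\tilde\psi_n=\max\Big\{\psi_n,\ n^{-\frac{\beta p}{\beta p+d}(1-\frac1r)}\Big\}.$$

*Every estimator that does not extrapolate satisfies $R_n(f_n)\ge c\,\tilde\psi_n$, with $c$ independent of $\Delta_n$ and $e_n$. Moreover, $R_n(f_n^{**})\le C\tilde\psi_n$.*

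Note that $\frac{\beta p}{\beta p+d}=1-\frac1{p(a+1)}$. Hence $\tilde\psi_n=\psi_n$ if $p\ge2$, while $\tilde\psi_n/\psi_n$ is a positive power of $n$ if $p<2$ and $1<r\le2$.

The estimator $f_n^*$ uses infinitely many empirical means. The last result shows that, in the sense of Definition 2.2, polynomially many are not always enough.

**Theorem 2.5** *Under Assumption (A), let $p<2$, $b=\beta/d$ and $2bp+2<r<(2b+1)p'$. Then*

$$\alpha_*=\frac12-\frac{1-1/r}{2(2b+1/p)}$$

*is strictly smaller than the exponent of $1/n$ in $\psi_n$, and:*

1. *For all $D\ge1$ and $\delta>0$ there is $c>0$ such that, for large $n$, every query procedure of order $D$ and budget at most $n^{c\log n}$ has error at least $n^{-\alpha_*-\delta}$.*
2. *A query procedure of order $1$, using polynomially many queries and arithmetic operations, has error at most $Cn^{-\alpha_*}\log^2n$.*

This range of $r$ always contains $4a+4$. Part 1 concerns the query model only; it is not a lower bound on the running time of arbitrary algorithms.

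Sections 3 and 4 prove the two halves of Theorem 2.3. Theorems 2.4 and 2.5 are proved in Sections 5 and 6.

## 3 Upper bounds

Throughout this section $f\in M(\beta,p,L)$. We put

$$N_-=n^{1/(2a+2)},\qquad N_+=(n/\log n)^{1/(2a+1)}.$$

### 3.1 Auxiliary results

**Lemma 3.1** *We have $\|\hat F_j\|_1=\gamma_jN_j^{-a}$ with $\sum_j\gamma_j^p\le C$. With probability at least $1-C/n$, we have $\|f\|_\infty\le\Lambda_n\le C$.*

**Proof.** By a change of variable, $\|\hat F_j\|_1=(2\pi)^{-d}\int\Psi_j(2^{-j}u)|\mathcal Ff(u)|du$. This is at most $1$ for $j=0$. For $j\ge1$, apply Hölder's inequality on the ring $2^{j-2}\le|u|_\infty\le2^j$. These rings have bounded overlap, which gives the first claim.

It follows that $\|f\|_\infty\le\Lambda:=(2\pi)^{-d}\|\mathcal Ff\|_1\le C$, and that $\int_{|u|>\log n}|\mathcal Ff|\to0$ uniformly over the class. The fourth moment of $\int_{|u|\le\log n}|\varphi_n-\mathcal Ff|$ is at most $Cn^{-2}\log^{4d}n$. So $|\Lambda_n-1-\Lambda|\le1$ with probability at least $1-C/n$. $\square$

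We use the following classical facts. The third follows from Bousquet [2].

**Lemma 3.2** *Let $\mathbb G h=n^{-1}\sum_i\big(h(X_i)-Eh(X_i)\big)$ and $x>0$.*

**Hoeffding's inequality:** *If $\zeta$ is the mean of $m$ independent complex variables of modulus at most $1$, then $P(|\zeta-E\zeta|>x)\le4e^{-mx^2/4}$.*

**Bernstein's inequality:** *If $h$ is real, $|h|\le B$ and $Eh^2\le V$, then $P\big(|\mathbb Gh|>\sqrt{2Vx/n}+Bx/n\big)\le2e^{-x}$.*

**Talagrand's inequality:** *If $Z=\sup_h\mathbb Gh$ over a countable class of real functions with $|h|\le1$ and $Eh^2\le V$, then $P\big(Z>2EZ+\sqrt{2Vx/n}+3x/n\big)\le e^{-x}$.*

**Change of measure:** *For probabilities $\Pi,\Pi_0$ and $h\ge0$, we have $\int h\,d\Pi\le\mathrm{KL}(\Pi,\Pi_0)+\log\int e^hd\Pi_0$.*

Let $Y^x$ be the block produced by a single observation $x$, so that $\hat Y^x(u)=N\Psi_j(u)e^{-i2^ju\cdot x}$. Plancherel's formula gives, for $W\in\mathbb L_2(\mathbb T^d)$,

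$$\int_{\mathbb R^d}\Big|\int_{\mathbb T^d}W\hat Y^x\Big|^2dx\le N\|W\|_2^2. \tag{3.1}$$

Put $V(\omega)=E_f\,S_\omega(Y^{X_1})^2$ and $B(\omega)=\sum_k|v_k(\omega)|$. Then $|S_\omega(Y^x)|\le B(\omega)\le N$. Let $\Pi_0$ be the uniform law of $\omega$.

**Lemma 3.3** *Let $w$ be a pattern of size $J$, and let $1\le m\le J$.*

1. *For some $\bar c\in[0.7,1]$ and all $g$, $\ \big|\mathcal L_{w,m}(g)-\bar c\sum_zw(z)g(z)\big|\le\tau\|\hat g\|_1$.*
2. *$\int V\,d\Pi_w\le132(1+\|f\|_\infty)N/J$ and $\int B\,d\Pi_w\le30N\sqrt m/J$.*
3. *$d\Pi_w/d\Pi_0\le(10N)^m$ and $\mathrm{KL}(\Pi_w,\Pi_0)\le m\log(10+10N/J)$.*

**Proof.** Under $\Pi_w$ we have $v_k=W_k(\theta+k\alpha)$, where

$$W_k=\zeta_k\,I(|\zeta_k|>\tau),\qquad\zeta_k(u)=\frac1m\sum_{l=1}^m\operatorname{sign}w(z_l)\,e^{i(u\cdot z_l+s_l'+ky_l')}.$$

The random functions $W_k$ are independent of $(\theta,\alpha)$. Write $\mathsf E$ for expectation over the variables $z_l,s_l',y_l'$. Then

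$$\mathsf E\zeta_k(u)=c_k\hat w(-u),\qquad c_k=\sin(1)\,\frac{\sin(k/N)}{k/N}\in[0.7,1].$$

1\. Each point $\theta+k\alpha$ is uniform, so $\mathcal L_{w,m}(g)=\mathrm{Re}\,N^{-1}\sum_k\int(\mathsf EW_k)\hat g$. Now use $|W_k-\zeta_k|\le\tau$ and Parseval's formula, with $\bar c$ the mean of the $c_k$.

2\. Put $\zeta^0=\zeta_k-\mathsf E\zeta_k$. Separating the cases $|\zeta^0|\le|\hat w|$ and $|\zeta^0|>|\hat w|$ gives

$$|W_k|^2\le4|\hat w|^2+4|\zeta^0|^2I(|\zeta^0|>\tau/2).$$

Integrating Hoeffding's inequality, we get for $x\ge0$

$$\mathsf E|\zeta^0|^2I(|\zeta^0|>x)\le(4x^2+16/m)e^{-mx^2/4}\le\frac{32}me^{-mx^2/8}.$$

At $x=\tau/2$ the right side equals $32/J$. Since $\|\hat w\|_2^2=1/J$, we obtain $\mathsf E\|W_k\|_2^2\le132/J$. Consequently

$$\mathsf E\|W_k\|_1\le\min\big\{\sqrt{132/J},\ 132/(J\tau)\big\}\le30\sqrt m/J,$$

where the first term is used if $m\ge J/2$ and the second otherwise. This proves the bound for $B$.

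The points $\theta+k\alpha$ are pairwise independent, and $|\hat Y^x|\le N$. For fixed $x$ and $W_1,\dots,W_N$, the mean of $S_\omega(Y^x)^2$ over $(\theta,\alpha)$ is therefore at most

$$\Big|\int\Big(\frac1N\sum_kW_k\Big)\hat Y^x\Big|^2+\sum_k\|W_k\|_2^2.$$

Integrate against $f(x)dx$. By (3.1) the result is at most $(\|f\|_\infty+1)\sum_k\|W_k\|_2^2$. Applying $\mathsf E$ proves the bound for $V$.

3\. Given $(\theta,\alpha)$, the pairs $(s_l,y_l)$ are independent with a common density $h$ on $\mathbb T^2$. It is the average, over the $J$ support points $z$, of $\pi^2N$ times the indicator of a $2\times(2/N)$ rectangle centred at $(\theta\cdot z+\arg w(z),\alpha\cdot z)$. Hence $h\le10N$.

If $z\ne z_1$, then $\alpha\cdot(z-z_1)$ is uniform, so $(s_1,y_1)$ lies in the rectangle of $z$ with probability at most $1/(\pi N)$. Thus $\int h(s_1,y_1)\,d\Pi_w\le\pi^2N/J+\pi$. Since $\mathrm{KL}(\Pi_w,\Pi_0)=m\int\log h(s_1,y_1)\,d\Pi_w$, Jensen's inequality concludes. $\square$

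**Lemma 3.4** *With probability at least $1-C/n$, we have $\|f\|_\infty\le\Lambda_n\le C$ and $\xi_j\in\mathcal V_j$ for all $j$.*

**Proof.** Fix $j,J,m$, and put $x=\ell_j(J)$. Let $Z(\omega)$ be the least $y\ge0$ such that

$$|S_\omega(\xi_j)|\le\sqrt{2V(\omega)y/n}+B(\omega)y/n.$$

Bernstein's inequality gives $E_fe^{Z(\omega)/2}\le3$. So, outside an event of probability $3e^{-x}$,

$$\int e^{Z/2}d\Pi_0\le e^x. \tag{3.2}$$

This event does not involve $w$. Assume (3.2), and let $w$ be any pattern of size $J$. By the change of measure inequality and Lemma 3.3,

$$\int Z\,d\Pi_w\le2m\log(10+10N/J)+2x.$$

Put $y_0=2(m\log(10N)+x+\log J)$. As $Z\le y_0+e^{(Z-y_0)/2}$ and $B\le N$, the bound on $d\Pi_w/d\Pi_0$ yields

$$\int BZ\,d\Pi_w\le30y_0N\sqrt m/J+N/J.$$

By the Cauchy–Schwarz inequality,

$$|\mathcal L_{w,m}(\xi_j)|\le\Big(\frac2n\int V\,d\Pi_w\int Z\,d\Pi_w\Big)^{1/2}+\frac1n\int BZ\,d\Pi_w.$$

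When $\Lambda_n\ge\|f\|_\infty$, the right side is at most $\lambda_j(J,m)$.

Next fix $j$ and $q$. The variable $\|\hat\xi_j\|_q/N$ is the supremum of $\mathbb G(\mathrm{Re}\,h)$ over the functions $h(x)=N^{-1}\int W\hat Y^x$, with $W$ in a countable dense subset of the unit ball of $\mathbb L_{q'}(\mathbb T^d)$. Its expectation is at most an absolute constant times $\sqrt{q/n}$, by Hoeffding's inequality. We have $|h|\le\|W\|_1\le1$. Riesz–Thorin interpolation between this bound and (3.1) gives $\|h\|_q\le N^{-1/q}$, and hence $E_f|h|^2\le(\|f\|_\infty/N)^{2/q}$. Talagrand's inequality now gives the second constraint in (2.3), when $\Lambda_n\ge\|f\|_\infty$, outside an event of probability $e^{-\ell_j(q)}$.

The exceptional probabilities, summed over $j,J,m,q$, total at most $C/n$. Lemma 3.1 completes the proof. $\square$

Call this event $\Omega_n$, and put $g_j=\tilde F_j-F_j$. On $\Omega_n$ the sequence $F_j$ is feasible in the problem defining $\tilde F_j$. Therefore

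$$g_j\in2\mathcal V_j,\qquad|g_j|_\infty\le\|\hat g_j\|_1\le2\gamma_jN_j^{-a}\le C_1N_j^{-a}. \tag{3.3}$$

If $N_j>N_-^{1/3}$ and $j\le\log^2n$, the second constraint gives, for each fixed $q$,

$$\|\hat g_j\|_q\le C(q)\,N/\sqrt n,\qquad\text{and in particular}\quad|g_j|_2\le C\sqrt{N/n}. \tag{3.4}$$

Let $g_{(J)}$ be the $J$-th largest value of $|g_j|$. Apply Lemma 3.3(1) to the pattern that carries the signs of $g_j$ at its $J$ largest values. For all $m\le J$ we get

$$0.7\,g_{(J)}\le2\lambda_j(J,m)+\tau\|\hat g_j\|_1. \tag{3.5}$$

Taking $J=m=1$ gives

$$|g_j|_\infty\le C\sqrt{N\log n/n}\qquad\text{for }N\le N_+. \tag{3.6}$$

**Lemma 3.5** *Assume that $\Omega_n$ holds, $N=N_j>N_-^{1/3}$, $j\le\log^2n$ and $4<r<\infty$. Let $0<\nu\le N$ and $T>0$ satisfy*

$$T^2\ge\frac Nn\log\frac{3N}{\nu\vee1},\qquad T\sqrt\nu\,\log(3N)\le1.$$

*If $\nu<N$, assume also that $\|\hat g_j\|_1\le T\sqrt\nu$. Then*

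$$|g_j|_r^r\le CT^r\nu/N. \tag{3.7}$$

*If moreover $\nu\le1$, then*

$$|g_j|_r^r\le CT^r\nu^{r/2-1}\log^r(e/\nu)/N. \tag{3.8}$$

**Proof.** Here $\ell_j(J)\le C\log(3NJ)$. We also use that $t\log(3N/t)\ge\log(3N)$ for $1\le t\le N$.

For $J\le\nu$, take $m=J$ in (3.5). Then $\tau=0$, and

$$g_{(J)}\le C\sqrt{\frac Nn\log\frac{3N}J}+C\frac Nn\sqrt J\log(3N)\le CT\sqrt{\log(e\nu/J)}.$$

So $\sum_{J\le\nu}g_{(J)}^r\le C\nu T^r$. If $\nu=N$, the remaining terms sum to at most $g_{(N)}^{r-2}N|g_j|_2^2\le CNT^r$ by (3.4), and (3.7) follows.

Now let $\nu<N$ and $J\ge J_0:=\max(\nu,1/\nu)$. Put $y=J/\nu$ and $m=\lceil\sqrt{J\nu}\rceil$. Then $\nu\vee1\le m\le J$ and $\nu\sqrt y\le m\le2\nu\sqrt y$. Also $\ell_j(J)\le C\log(3N)\log(ey)$, because $J\le Ny$. The two terms of $\lambda_j(J,m)$ and the term $\tau\|\hat g_j\|_1$ are therefore at most, respectively,

$$CTy^{-1/4}\sqrt{\log(ey)},\qquad CT^2\sqrt\nu\,\log(3N)\,y^{-1/4}\log(ey),\qquad4Ty^{-1/4}\sqrt{\log y}.$$

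Thus $g_{(J)}\le CTy^{-1/4}\log(ey)$. Since $r>4$,

$$\sum_{J\ge J_0}g_{(J)}^r\le CT^rJ_0(J_0/\nu)^{-r/4}\log^r(eJ_0/\nu).$$

For $\nu\ge1$ this completes the proof of (3.7). For $\nu\le1$, the terms with $J<1/\nu$ contribute at most $\nu^{-1}(T\sqrt\nu)^r$. This gives (3.8), which implies (3.7). $\square$

### 3.2 Proof of the upper bound

Outside $\Omega_n$ the loss is at most $C\log^dn$, because $0\le f_n^*\le\Lambda_n$ and $\int f_n^*\le1$. This contributes $o(\psi_n)$ to the risk. We now work on $\Omega_n$, and first prove that

$$\|f^\circ-f\|_r\le C\psi_n\qquad\text{for }2\le r\le\infty. \tag{3.9}$$

The blocks with $j>\log^2n$ contribute $o(1/n)$, since $\|f_j\|_1\le C$ and $\|f_j\|_\infty\le CN_j^{-a}$. For $N\le N_-^{1/3}$ we have $|g_j|_r\le\|\hat g_j\|_2\le CN\sqrt{\log n/n}$, so these blocks contribute $o(\sqrt{N_-/n})$.

For $N_-^{1/3}<N\le N_-$ we have $|g_j|_r\le C\sqrt{N/n}$. This is (3.4) if $r=2$, and Lemma 3.5 with $\nu=N$ if $4<r<\infty$. For these $r$, all blocks with $N\le N_-$ together contribute at most

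$$C\sqrt{N_-/n}=Cn^{-\frac{2a+1}{4a+4}}\le C\psi_n.$$

It remains to treat $N>N_-$. In each use of Lemma 3.5 below, $T\sqrt\nu\le CN^{-a}\sqrt{\log N}$, so its second hypothesis holds for large $n$.

*The case $r=2$.* Write $\rho=N/N_-$, so that $N^{-a}=\rho^{-a-1}N/\sqrt n$. Interpolate $\|\hat g_j\|_2$ between (3.3) and (3.4). With $\vartheta=\frac{q-2}{2(q-1)}$,

$$|g_j|_2\le C(q)\sqrt{N_-/n}\ \rho^{1/2-(a+1)\vartheta}.$$

For a large fixed $q$ the exponent of $\rho$ is negative, so the sum over $j$ is geometric.

*The case $2<r<4a+4$.* First let $r>4$. Apply (3.7) with $\nu=N\rho^{-2a-2}$ and $T=C_2\sqrt{(N/n)\log(e\rho)}$, for $C_2$ large. We obtain

$$|g_j|_r\le C\sqrt{N_-/n}\ \rho^{1/2-(2a+2)/r}\sqrt{\log(e\rho)},$$

which is summable. The range $2<r\le4$ follows by interpolating the bounds for $f^\circ-f$.

*The case $4a+4\le r<\infty$.* For $N_-<N_j\le N_+$, put

$$G_j=\mathcal E_jg_j,\qquad T_j=C_2\sqrt{N_j\log n/n},\qquad\nu_j=(2\gamma_jN_j^{-a}/T_j)^2\le N_j.$$

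Blocks with $\gamma_j=0$ have $g_j=0$ and can be ignored. For $C_2$ large, (3.6) gives $|G_j|\le T_j$. Fix $r_0\in(4,r)$. By (3.7), $\|G_j\|_{r_0}^{r_0}\le CT_j^{r_0}\nu_j/N_j$.

Define $H(x)^r=\sum_jT_j^{r-r_0}|G_j(x)|^{r_0}$. Then $|G_j|\le\min\{T_j,H^{r/r_0}T_j^{1-r/r_0}\}$. As the $T_j$ form a geometric sequence, $\sum_j|G_j|\le CH$. Hence

$$\Big\|\sum_jG_j\Big\|_r^r\le C\sum_j\frac{T_j^r\nu_j}{N_j}\le C\Big(\frac{\log n}n\Big)^{r/2-1}\sum_j\gamma_j^2N_j^{r/2-2a-2}.$$

If $r>4a+4$, the last sum is at most $CN_+^{r/2-2a-2}$. If $r=4a+4$, it is at most $C(\log n)^{(1-2/p)_+}$, by Lemma 3.1 and Hölder's inequality. In both cases the bound is $C\psi_n^r$.

For $N>N_+$, put $\rho=N/N_+$, $T=C_2\sqrt{N\log(3N)/n}$ and $\nu=(C_1N^{-a}/T)^2$. For $C_2$ large we have $\nu\le1$, and (3.8) gives

$$|g_j|_r^r\le CN_+^{-ar-1}\rho^{-a(r-2)}\log^{r+1}(e\rho).$$

These blocks contribute at most $CN_+^{-a-1/r}\le C\psi_n$.

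*The case $r=\infty$.* Use (3.6) for $N\le N_+$ and (3.3) for $N>N_+$. This completes the proof of (3.9).

*Passage to $f_n^*$.* Put $\bar f=(f^\circ-t_n)_+$ and $\delta=\|f^\circ-f\|_2$. We have $f^\circ-\bar f\le t_n$, with equality where $\bar f>0$. Also, either $t_n=0$ or $\int\bar f=1$. Hence $\int(f^\circ-\bar f)(f-\bar f)\le0$, which gives $\|\bar f-f\|_2\le\delta$.

If $t_n>0$, then

$$1\le\int(f-t_n/2)_++\int(|f^\circ-f|-t_n/2)_+\le1-\min\Big\{1,\frac{t_n}{2\|f\|_\infty}\Big\}+\frac{\delta^2}{2t_n}.$$

So $t_n\le C\delta$. Wherever $|\bar f-f|>2t_n$, we have $|\bar f-f|\le2|f^\circ-f|$. For $r\ge2$ it follows that

$$\|\bar f-f\|_r\le2\|f^\circ-f\|_r+(2t_n)^{1-2/r}\delta^{2/r}\le C\psi_n.$$

For $1\le r<2$, interpolation with $\|\bar f-f\|_1\le2$ gives $\|\bar f-f\|_r\le2\delta^{2-2/r}\le C\psi_n$. Finally, truncation at $\Lambda_n\ge\|f\|_\infty$ does not increase the error. $\square$

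## 4 Lower bound

Fix a smooth compactly supported density $f_0$ that equals a constant $\kappa>0$ on $[-1,1]^d$ and has $\|f_0\|_{\beta,p}\le L/2$. A sufficiently wide dilation of any smooth compactly supported density that is constant and positive near $0$ will do. Fix also a smooth $\phi\not\equiv0$, supported in $(0,1)^d$, with $\int\phi=0$.

**Lemma 4.1** *Let $v=2^{id}$ for an integer $i\ge0$. For $j$ in a finite set $\mathcal J$, let $t_j>0$, and let $m_j\ge1$ and $k_j\ge2$ be integers. Suppose that, for a fixed constant $C_3$,*

$$\sum_j\frac{m_jk_j}{N_j}\le v,\qquad vt_j\le C_3,\qquad\frac{nvt_j^2}{N_j}\le C_3\log k_j,\qquad\sum_j\big(t_j\sqrt{m_j}\,N_j^a\big)^p\le C_3.$$

*Then $\inf_{f_n} R_n(f_n)\ge c\big(\sum_jm_jt_j^r/N_j\big)^{1/r}$. For $r=\infty$ the bound is $c\max_jt_j$.*

**Proof.** For each $j$, choose $m_j$ groups of $k_j$ dyadic cubes of side $2^{-j}$ in $[0,2^i]^d$. By the first condition, all these cubes can be taken disjoint. Independently in each group, choose a cube and a sign uniformly, and place on that cube the bump $\pm\varepsilon t_j\phi(2^j(x-z))$, where $z$ is its lower corner. Let $g$ be the sum of the bumps, and let $f=v^{-1}f_0(2^{-i}\cdot)+g$. For a small constant $\varepsilon$, this is a density.

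Put $h(u)=|u|^{d(a+1)}|\mathcal F\phi(u)|$. Then $\sum_jh(2^{-j}u)\le C$ and $\int h(u)|u|^{-d}du<\infty$. The inequalities of Khintchine and Jensen give

$$E\|g\|_{\beta,p}^p\le C\varepsilon^p\int\Big(\sum_jt_j\sqrt{m_j}\,N_j^a\,h(2^{-j}u)\Big)^p\frac{du}{|u|^d}\le C\varepsilon^p.$$

The dilation of $f_0$ does not increase its norm $\|\cdot\|_{\beta,p}$. So $P(f\notin M(\beta,p,L))\le1/16$ for small $\varepsilon$.

Given an estimator, decode each group by taking, among its $2k_j$ possible bumps, the one that fits the estimator best in $\mathbb L_r$ on the cubes of the group. A decoding error forces a loss of at least $c\,t_jN_j^{-1/r}$ on these cubes.

Condition on the other groups. Each of the $2k_j$ possible laws of the sample has Kullback divergence at most $C\varepsilon^2nvt_j^2/N_j\le\frac14\log(2k_j)$ from the law with no bump in this group. As $2k_j\ge4$, Fano's inequality shows that the error probability is at least $1/4$.

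For $r<\infty$, give each group the weight $t_j^r/N_j$. The weighted proportion of wrongly decoded groups has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. With probability at least $1/16$, this happens and $f\in M(\beta,p,L)$. The bound follows. For $r=\infty$, use one group with the largest $t_j$. $\square$

The four lines of (2.1) come from the following choices. The first three use a single level.

- For $r\le2$, take $N\asymp N_-$, $v\asymp n/N_-$, $k=2$, $m=vN/2$ and $t=1/v$. The bound is $cv^{1/r-1}$.
- For $2\le r<4a+4$, take $N\asymp N_-$, $v=1$, $k=2$, $m=N/2$ and $t=\sqrt{N/n}$. The bound is $c\sqrt{N_-/n}$.
- For $r>4a+4$, take $N\asymp N_+$, $v=1$, $k=N$, $m=1$ and $t=\sqrt{N\log n/n}$. The bound is $cN_+^{-a-1/r}$.

For $r=4a+4$, fix $\frac1{2a+2}<e_1<e_2<\frac1{2a+1}$ and put $e_0=(a+1)e_1-\frac12>0$. Let $\mathcal J$ consist of all levels with $n^{e_1}\le N_j\le n^{e_2}$ if $p>2$, and of one of them if $p\le2$. Take $v=1$ and

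$$k_j=\lceil n^{e_0}\rceil,\qquad t_j=\sqrt{\frac{N_j\log n}n},\qquad m_j=\Big\lfloor\frac{n\,|\mathcal J|^{-2/p}}{N_j^{2a+1}\log n}\Big\rfloor.$$

Then $m_j\ge1$ and $m_j/N_j\le n^{-2e_0}$, so the hypotheses of Lemma 4.1 hold. Moreover,

$$\sum_jm_jt_j^r/N_j\asymp|\mathcal J|^{1-2/p}(\log n/n)^{2a+1}\asymp\psi_n^r.$$

Theorem 2.3 is proved. $\square$

## 5 Adaptive rate without extrapolation

**Proof of Theorem 2.4, lower bound.** Let $f_n$ satisfy Definition 2.1. Put $J=2n$ and $w_l=J^{-1}(1-|l|/J)_+$ for $l\in\mathbb Z$. These weights sum to $1$. With $\mathbf e$ the first coordinate vector, consider the density

$$f(x)=\sum_lw_l\,Nf_0\big(N^{1/d}(x-lH\mathbf e)\big).$$

Its Fourier transform is $\mathcal Ff_0(N^{-1/d}u)K(Hu_1)$, where $K(y)=\sum_lw_le^{-ily}$. This trigonometric polynomial takes values in $[0,1]$ and has constant term $1/J$. Since $K^p\le K$, the Riemann–Lebesgue lemma gives

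$$\limsup_{H\to\infty}\|f\|_{\beta,p}^p\le J^{-1}N^{p(a+1)}\|f_0\|_{\beta,p}^p.$$

Take $N=J^{1/(p(a+1))}$. Then take $H$ so large that $f\in M(\beta,p,L)$ and the supports of the peaks are more than $\Delta_n$ apart. Let $A$ be the support of $f$.

Under $f$, each peak is empty with probability at least $(1-1/J)^n\ge1/2$, and then $f_n=e_n$ on it. By Minkowski's inequality,

$$E_f\|f_n-f\|_r\ge\tfrac12\|e_n-f\|_{\mathbb L_r(A)}.$$

A distant translate of $f$ is also in the class. Under it, $f_n=e_n$ on $A$ almost surely, and the loss is at least $\|e_n\|_{\mathbb L_r(A)}$. Therefore

$$R_n(f_n)\ge\tfrac13\|f\|_r\ge c(N/J)^{1-1/r}\ge c\,n^{-\frac{\beta p}{\beta p+d}(1-\frac1r)}.$$

Together with Theorem 2.3, this is the claim. $\square$

**Proof of Theorem 2.4, upper bound.** Let $\mu(x)=P_f(|X_1-x|\le1)$. By (2.4) and Jensen's inequality,

$$E_f\|f_n^{**}-f\|_r\le C\psi_n+\Big(\int f^re^{-n\mu}\Big)^{1/r}. \tag{5.1}$$

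Let $K$ now be a bounded kernel, supported in the unit ball, with $|1-\mathcal FK(u)|\le C\min(1,|u|^\beta)$. Put $K_N=NK(N^{1/d}\cdot)$ for $N\ge1$, and let $s=\max(p',2)$. The Hausdorff–Young and Hölder inequalities give

$$\|f-K_N*f\|_\infty\le CN^{-a},\qquad\|f-K_N*f\|_s\le CN^{-a-1/s}.$$

For $0<\delta\le1$, let $A_\delta=\{\mu\le\delta\}$. On this set, $|K_N*f|\le\|K\|_\infty N\delta$. Choosing $N=\delta^{-1/(a+1)}$ shows that $f\le C\delta^{a/(a+1)}$ on $A_\delta$.

Put $\vartheta=(a+1/s)/(a+1)$. The set $A_\delta\cap\{f>t\}$ has measure at most $1/t$. If $s<\infty$ and $t\ge2\|K\|_\infty\delta^\vartheta$, choose $N=t/(2\|K\|_\infty\delta)$. Chebyshev's inequality then bounds this measure by $Ct^{-1}(\delta^\vartheta/t)^{(a+1)s}$. Integrating against $rt^{r-1}dt$ up to $C\delta^{a/(a+1)}$, we obtain

$$\int_{A_\delta}f^r\le\begin{cases}C\delta^{(r-1)\vartheta},& r<1+(a+1)s,\\ C\delta^{(ra+1)/(a+1)}\log(e/\delta),& r\ge1+(a+1)s.\end{cases}$$

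If $s=\infty$, the first line already follows from the uniform bound on $f$.

Since $\int f^re^{-n\mu}\le\sum_{l=1}^ne^{1-l}\int_{A_{l/n}}f^r$, the same estimates hold for $\int f^re^{-n\mu}$ with $\delta=1/n$.

In the first case, the last term of (5.1) is at most $Cn^{-(1-1/r)\vartheta}$. Here $\vartheta=\frac{\beta p}{\beta p+d}$ if $p\le2$, and $\vartheta=\frac{2a+1}{2a+2}$ if $p\ge2$. So this term is at most $C\tilde\psi_n$. In the second case it is $o(\psi_n)$, because $\frac{a+1/r}{a+1}>\frac{a+1/r}{2a+1}$. $\square$

## 6 Rate of query procedures

Direct computation shows that

$$\alpha_*<\frac{2a+1}{4a+4}\iff r>2bp+2,\qquad\alpha_*<\frac{a+1/r}{2a+1}\iff r<(2b+1)p'. \tag{6.1}$$

This is the first assertion of Theorem 2.5.

We use the following fact twice. If $\chi$ is smooth and compactly supported, convolution with $\mathcal F\chi$ maps $\mathbb L_p(\mathbb R^d)$ boundedly to $\ell_p$ of a lattice, and conversely, when both spaces carry the weight $(1+|u|)^\beta$. This follows from $1+|u|\le(1+|u-k|)(1+|k|)$, Jensen's inequality and the rapid decay of $\mathcal F\chi$.

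**Proof of Theorem 2.5, part 1.** It suffices to prove the bound with $2\delta$ in place of $\delta$. Constants may now depend on $D$ and $\delta$.

*Step 1: a random comb.* Fix an integer $K\ge3$ with $1+\log K\le K^\delta$. Let $\rho$ be the largest integer with $N:=K^{2\rho}\le n^{1/(2b+1/p)}$. Then $N\le n$. Put $h=N^{-1/d}$ and $t=n^{-\delta}\sqrt{N/n}$.

Let $\Phi$ be the $\mathbb Z^d$-periodization of $\phi(\cdot/h)$. Let $\chi_0\ge0$ be smooth and supported in $(-1,1)^d$, with $\sum_{k\in\mathbb Z^d}\chi_0(\cdot+k)=1$. Draw $\alpha_1,\dots,\alpha_\rho$ independently and uniformly in $[0,1]^d$, and set

$$G(x)=t\sum_{\mathbf i\in\{1,\dots,K\}^\rho}\Phi(x-\mathbf i\cdot\alpha),\qquad \mathbf i\cdot\alpha=\sum_l i_l\alpha_l,\qquad g=\chi_0G.$$

Then $\int g=0$. The $\sqrt N$ teeth of $G$ are disjoint, except with probability at most $(2K)^\rho2^d/N\to0$. When they are disjoint, $|g|\le f_0/2$ and

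$$\|g\|_r\ge c\,tN^{-1/(2r)}\ge c\,n^{-\alpha_*-\delta}. \tag{6.2}$$

For $k\ne0$, the $k$-th Fourier coefficient of $G$ is

$$tN^{-1}\mathcal F\phi(2\pi hk)\prod_{l=1}^\rho\ \sum_{m=1}^Ke^{-2\pi i\,m\,k\cdot\alpha_l}.$$

The $\rho$ factors are independent. Each has $p$-th absolute moment at most $K^{p-1}(1+\log K)$. Hence

$$E\|g\|_{\beta,p}^p\le Ct^pN^{-p}N^{bp+1}N^{(p-1)/2}(1+\log K)^\rho\le Cn^{-\delta p+\delta/2}\to0.$$

So, with probability tending to one, the teeth are disjoint and $f=f_0+g\in M(\beta,p,L)$.

*Step 2: overlaps.* Let $\mathcal H$ be the space of centred functions in $\mathbb L_2(f_0)$, and put $\Gamma=\sqrt n\,g/f_0\in\mathcal H$. For an independent copy $\Gamma'$ we have $|\langle\Gamma,\Gamma'\rangle|\le Cn^{-2\delta}Z$. Here $Z$ counts the vectors $(\mathbf i,\mathbf i')\in\{1,\dots,K\}^{2\rho}$ such that $\mathbf i\cdot\alpha-\mathbf i'\cdot\alpha'\in(-h,h)^d$ modulo $\mathbb Z^d$.

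Any $k$ linearly independent vectors all satisfy this condition with probability $(2^d/N)^k$. A subspace of dimension $k$ contains at most $K^k$ points of the box $\{1,\dots,K\}^{2\rho}$. So the number of $l$-tuples of rank $k$ is at most $\binom lkN^kK^{kl}$, and

$$EZ^l\le(1+2^d)^lK^{l^2}.$$

Thus $E|\langle\Gamma,\Gamma'\rangle|^l\le n^{-\delta l}$ for all $l\le l_n:=\delta\log n/(2\log K)$.

Let $u\in\mathcal H^{\otimes k}$ and $1\le m\le k\le D$. Write $u[\Gamma^m]$ for the contraction of $m$ arguments of $u$ with $\Gamma$. Then $\|u[\Gamma^m]\|^2=\langle\tilde u,\Gamma^{\otimes2m}\rangle$ for a non-random tensor $\tilde u$ with $\|\tilde u\|\le\|u\|^2$. For $l=\lfloor l_n/(2D)\rfloor$, the Cauchy–Schwarz inequality gives

$$E\|u[\Gamma^m]\|^{2l}\le\|u\|^{2l}\big(E\langle\Gamma,\Gamma'\rangle^{2ml}\big)^{1/2}\le\|u\|^{2l}n^{-\delta l}.$$

By Markov's inequality, there is $c>0$ such that

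$$\|u[\Gamma^m]\|\le n^{-\delta/4}\|u\| \tag{6.3}$$

except with probability at most $n^{-2c\log n}$.

*Step 3: one query.* Write the Hoeffding decomposition of a query under $f_0$ as

$$U=E_{f_0}U+\sum_{k=1}^Dn^{-k/2}\sum_{|S|=k}u_k(X_S),\qquad u_k\in\mathcal H^{\otimes k},$$

and put $\bar u=\max_k\|u_k\|$. Suppose that $g$ is as in Step 1 and that (6.3) holds for every $u_k$ and every $m\le k$. Then

$$|E_fU-E_{f_0}U|=\Big|\sum_kn^{-k}\binom nku_k[\Gamma^k]\Big|\le Dn^{-\delta/4}\bar u.$$

Under $f$, the Hoeffding component indexed by a set $S$ of size $k$ is $n^{-k/2}(\mathcal P^{\otimes k}u_k')(X_S)$, where

$$\mathcal Pu=u-E_fu,\qquad u_k'=u_k+\sum_{m=1}^{D-k}n^{-m}\binom{n-k}mu_{k+m}[\Gamma^m].$$

Since $f\ge f_0/2$, we have $\|\mathcal Pu\|_{\mathbb L_2(f)}^2\ge\frac12\|u\|^2$ on $\mathcal H$. This inequality tensorizes, with constant $2^{-k}$. For the index $k$ attaining $\bar u$, we have $\|u_k'\|\ge\bar u/2$. Hence

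$$\mathrm{Var}_fU\ge\binom nkn^{-k}2^{-k-2}\bar u^2.$$

For large $n$, the number $E_{f_0}U$ is therefore an admissible answer under $f$.

*Step 4: conclusion.* Run the procedure with the answers $E_{f_0}U$. This fixes its $Q\le n^{c\log n}$ queries and its output. By Step 1 and a union bound in (6.3), some $g$ satisfies (6.2), has $f_0+g\in M(\beta,p,L)$, and meets the conditions of Step 3 for all these queries. The same answers are then admissible for $f_0$ and for $f_0+g$. The error is thus at least $\|g\|_r/2\ge n^{-\alpha_*-2\delta}$. $\square$

**Proof of Theorem 2.5, part 2.** Let $\chi$ be smooth, supported in $(-\pi,\pi)^d$ and equal to $1$ on $[-1,1]^d$. The Fourier coefficients $\theta_k$ of $\chi f$ on $\mathbb T^d$ satisfy $\sum_k(1+|k|)^{\beta p}|\theta_k|^p\le C$. Put

$$P_j(x)=\sum_k\Psi_j(2^{-j}k)\theta_ke^{ik\cdot x}.$$

Then $\|P_j\|_\infty\le CN_j^{-a}$. Keeping only the $O(\log n)$ levels with $N_j\le n^{1/a}$ costs an error of $O(1/n)$.

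Let $\epsilon=n^{-1/2}\log n$. Query the real and imaginary parts of the coefficients $\theta_k$ occurring at these levels. Query also the values of $P_j$ on a grid of mesh $2^{-j}/n$. These numbers are expectations of bounded functions with variances at most $C$ and $CN_j$ respectively, and $P_j$ is $C2^j$-Lipschitz. We therefore learn each $\theta_k$ within $\epsilon$, and each $P_j(x)$ within $\epsilon\sqrt{N_j}$.

Let $\theta_k'$ be the point of least modulus in the disc of radius $\epsilon$ around the answer. Then $|\theta_k'-\theta_k|\le2\min(|\theta_k|,\epsilon)$. Form the block with coefficients $\theta_k'$. At each $x$, project its value onto the interval of half-length $\epsilon\sqrt{N_j}$ known to contain $P_j(x)$. The projection does not increase the error. Return the sum of these blocks.

By the formula of Parseval and the Hausdorff–Young inequality, the error $e_j$ of a block satisfies

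$$\|e_j\|_\infty\le C\min(\epsilon N^{1/2},N^{-a}),\qquad\|e_j\|_2^2\le C\epsilon^{2-p}N^{-bp},\qquad\|e_j\|_{p'}\le CN^{-b}.$$

Define $M_1\le M_2\le M_3$ by $\epsilon M_1^{a+1}=\epsilon M_2^{b+1/(2p)}=\epsilon M_3^{a+1/2}=1$. We bound $\|e_j\|_r$ as follows.

- For $N\le M_1$, use the uniform bound.
- For $M_1\le N\le M_2$, interpolate between $\mathbb L_2$ and $\mathbb L_\infty$.
- For $N\ge M_2$, interpolate between $\mathbb L_2$ and $\mathbb L_{p'}$ if $r\le p'$, and between $\mathbb L_{p'}$ and $\mathbb L_\infty$ otherwise.

The resulting bound is a power of $N$ between consecutive points $M_i$. It increases before $M_1$ and decreases after $M_3$. If $r\le p'$, it already decreases after $M_2$. Evaluating it at the points $M_i$ gives

$$\|e_j\|_r\le C\epsilon\max\big\{M_1^{1/2},M_2^{1/2-1/(2r)},M_3^{1/2-1/r}\big\}=C\max\Big\{\epsilon^{2\frac{2a+1}{4a+4}},\ \epsilon^{2\alpha_*},\ \epsilon^{2\frac{a+1/r}{2a+1}}\Big\}.$$

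By (6.1) the middle term is the largest. Summing over the levels gives $Cn^{-\alpha_*}\log^2n$. $\square$

## References

- [1] Barron, A.R. *Universal approximation bounds for superpositions of a sigmoidal function.* IEEE Trans. Inform. Theory (1993) 39 pp. 930-945
- [2] Bousquet, O. *A Bennett concentration inequality and its application to suprema of empirical processes.* C. R. Math. Acad. Sci. Paris (2002) 334 pp. 495-500
- [3] Brennan, M., Bresler, G., Hopkins, S.B., Li, J. and Schramm, T. *Statistical query algorithms and low-degree tests are almost equivalent.* Proc. Conference on Learning Theory (2021)
- [4] Butucea, C. *Two adaptive rates of convergence in pointwise density estimation.* Math. Methods Statist. (2000) 9 pp. 39-64
- [5] Catoni, O. *PAC-Bayesian Supervised Classification.* IMS Lecture Notes 56 (2007)
- [6] Donoho, D.L. and Johnstone, I.M. *Minimax risk over $\ell_p$-balls for $\ell_q$-error.* Probab. Theory Related Fields (1994) 99 pp. 277-303
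- [7] Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. *Density estimation by wavelet thresholding.* Ann. Statist. (1996) 24 pp. 508-539
- [8] Donoho, D.L. and Low, M.G. *Renormalization exponents and optimal pointwise rates of convergence.* Ann. Statist. (1992) 20 pp. 944-970
- [9] Duval, C. and Kappus, J. *Adaptive procedure for Fourier estimators: application to deconvolution and decompounding.* Electron. J. Stat. (2019) 13 pp. 3424-3452
- [10] Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. *Statistical algorithms and a lower bound for detecting planted cliques.* J. ACM (2017) 64
- [11] Gilbert, A.C., Guha, S., Indyk, P., Muthukrishnan, S. and Strauss, M. *Near-optimal sparse Fourier representations via sampling.* Proc. ACM Symposium on Theory of Computing (2002)
- [12] Goldenshluger, A. and Lepski, O. *On adaptive minimax density estimation on $\mathbb R^d$.* Probab. Theory Related Fields (2014) 159 pp. 479-543
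- [13] Juditsky, A. and Lambert-Lacroix, S. *On minimax density estimation on $\mathbb R$.* Bernoulli (2004) 10 pp. 187-220
- [14] Juditsky, A. and Nemirovski, A. *On polyhedral estimation of signals via indirect observations.* arXiv:1803.06446
- [15] Kearns, M. *Efficient noise-tolerant learning from statistical queries.* J. ACM (1998) 45 pp. 983-1006
- [16] Klopp, O. and Noskov, F. *Density estimation on compact manifolds under intrinsic spectral block variation.* arXiv:2608.12637
- [17] Ma, S. and Yang, Y. *Minimax rates for learning spectral Barron functions by deep ReLU neural networks.* arXiv:2609.39020
- [18] Nemirovskii, A.S. *Nonparametric estimation of smooth regression functions.* Soviet J. Comput. Systems Sci. (1985) 23 pp. 1-11
- [19] Rudelson, M. and Vershynin, R. *On sparse reconstruction from Fourier and Gaussian measurements.* Comm. Pure Appl. Math. (2008) 61 pp. 1025-1045
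- [20] Siegel, J.W. and Xu, J. *Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks.* arXiv:2101.12365
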